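# Optimal Rates for Smooth Monotone Games with Noisy Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the players of a monotone game can learn an equilibrium when each observes only a noisy value of its own loss. With one player this is bandit convex optimization, where the error decays as $T^{-1/2}$ up to logarithmic factors. We show that games are strictly harder and determine their rate. First, for smooth monotone games of total dimension $d$, the minimax error in the variational inequality gap is $\Theta((d^2/T)^{1/3})$ for large $T$, with all parameters matched up to a universal constant. The upper bound is attained by uncoupled players on arbitrary convex action sets, and the lower bound holds even for a central learner. Next, we obtain the optimal rates for Hölder continuous operators, including last-iterate rates in strongly monotone games. Finally, when the actions actually played are charged, the optimal cumulative gap is $\widetilde\Theta(T^{5/7})$. The upper bounds rest on the squared client drift argument of Wang and Kale for federated variational inequalities, applied to the players' exploration.

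## 1 Introduction

Monotone games (Rosen, 1965) include convex-concave zero-sum games, convex potential games, and standard models of Cournot competition. In many applications a player cannot compute gradients and sees only a noisy loss after each round. The usual remedy is to perturb the action at random and turn the observed loss into a gradient estimate (Flaxman et al., 2005). In a smooth game, a perturbation of size $\delta$ gives bias $O(\delta)$ and variance $O(\delta^{-2})$ (Bravo et al., 2018). Without strong monotonicity, balancing the two leads to an error of order $T^{-1/4}$ after $T$ rounds.

A single player can do better. Smoothing changes the values of a smooth loss by only $O(\delta^2)$, which improves the rate to $\widetilde O(T^{-1/3})$ (Saha and Tewari, 2011). More elaborate methods reach $\widetilde O(\mathrm{poly}(d)\,T^{-1/2})$ (Agarwal et al., 2011; Bubeck et al., 2017). Both improvements work with the values of one objective function, and a general game has no such function.

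Ba et al. (2021) raised the possibility that this makes games intrinsically harder. They showed that it does not change the dependence on $d$ and $T$ for smooth, *strongly* monotone games. Dong et al. (2024) asked how fast bandit learning can converge in smooth games that are merely monotone. To our knowledge, the published work on this class with noisy feedback contains neither an upper bound faster than $T^{-1/4}$ nor a lower bound for the output that rules out $T^{-1/2}$.

**Table 1.** Rates under noisy bandit feedback, for large $T$. Here $\alpha$ is the Hölder exponent of the operator.

| Setting | Criterion | Reference | Rate |
|---|---|---|---|
| One player | Function value | Agarwal et al. (2011) | $\widetilde O(\mathrm{poly}(d)\,T^{-1/2})$ |
| Smooth, monotone, extra curvature | Bregman distance | Dong et al. (2024) | $\widetilde O(T^{-1/4})$ |
| Smooth, monotone | Gap of output | **Theorems 1, 2** | $\Theta((d^2/T)^{1/3})$ |
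| Hölder, monotone | Gap of output | **Theorems 1, 2** | $\Theta((d^2/T)^{\frac{1+\alpha}{4+2\alpha}})$ |
| Smooth, strongly monotone | Squared distance | Ba et al. (2021) | $\widetilde O(d/\sqrt T)$ |
| Hölder ($\alpha<1$), strongly monotone | Squared distance | **Theorem 3** | $\Theta((d^2/T)^{\frac{1+\alpha}{3+\alpha}})$ |
| Smooth, monotone | Mean gap of actions played | **Theorems 4, 5** | $\widetilde\Theta(T^{-2/7})$ |

We close this gap from both sides.

- **Monotone games.** An uncoupled algorithm attains a gap of order $(d^2/T)^{1/3}$ in smooth games (Theorem 1). No algorithm improves on this by more than a constant factor, even with two players who share all observations (Theorem 2).
- **Strongly monotone games.** The separation from optimization also appears in the distance to equilibrium (Theorem 3). Smooth games cost an unavoidable factor of the square root of the condition number. Less smooth games have a worse exponent of $T$.
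- **Actions played.** The optimal cumulative gap is $\widetilde\Theta(T^{5/7})$. With a common random seed, the optimal anytime last-iterate rate in expectation is $\widetilde\Theta(t^{-2/7})$ (Theorems 4 and 5).

The upper bounds start from an observation of Wang and Kale (2026) about federated variational inequalities. If clients hold points $x^1,\dots,x^M$ with mean $\bar x$, then
$$\sum_m\langle V(x^m),x^m-\bar x\rangle=\sum_m\langle V(x^m)-V(\bar x),x^m-\bar x\rangle .$$
For a Lipschitz operator $V$, disagreement between clients therefore enters the gap only through its square. We view the randomly perturbed joint action as a population of clients centered at the intended action. Exploration then costs $O(\delta^2)$, although the estimate has bias of order $\delta$ and there is no potential function. Our lower bounds show that this quadratic cost cannot be avoided.

## 2 Related Work

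**Bandit convex optimization.** Exploration shaped by a self-concordant barrier is due to Abernethy et al. (2008). It was extended to curved losses by Saha and Tewari (2011) and Hazan and Levy (2014). To handle a comparator that depends on the data, we adapt the lifting and biasing devices of Lee et al. (2020) and Zimmert and Lattimore (2022). Shamir (2013) proved an $\Omega(d/\sqrt T)$ lower bound. Hu et al. (2016) showed that $T^{-1/3}$ is optimal for methods that access a smooth objective only through a biased gradient oracle. Our lower bounds place no such restriction on the method.

**Bandit learning in games.** For smooth, strongly monotone games, Bravo et al. (2018) obtained squared distance $O(T^{-1/3})$. Drusvyatskiy et al. (2022) and Ba et al. (2021) improved the exponent to $1/2$. For merely monotone games, Tatarenko and Kamgarpour (2019) proved asymptotic convergence using Gaussian sampling, which preserves monotonicity. Dong et al. (2024) give last-iterate rates of $\widetilde O(T^{-1/4})$ under a curvature condition and $\widetilde O(T^{-1/6})$ for linear losses, in criteria different from ours. Huang and Hu (2023) obtain ergodic rates by subtracting consecutive exact payoffs, a cancellation that observation noise destroys.

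For zero-sum matrix games, Fiegel et al. (2025) proved a $t^{-1/3}$ lower bound on expected last-iterate convergence, and used a common seed to mix exploration with exploitation. Maiti et al. (2026) obtain $\widetilde O(t^{-1/4})$ with high probability for bilinear games on convex sets.

**Federated variational inequalities.** Wang and Kale (2026) use the identity above to sharpen the analysis of local extragradient. They also combine it with Gaussian smoothing in an inexact proximal method. Their algorithms observe stochastic operator values, and they do not consider payoff feedback. A related identity underlies the transportation formula for enlargements of monotone operators (Burachik et al., 1999).

## 3 Preliminaries

There are $N$ players. Player $i$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior, and a continuously differentiable loss $f_i$ on $\mathcal X=\prod_i\mathcal X_i$. Let $d=\sum_i d_i$, and let $D$ be the Euclidean diameter of $\mathcal X$. The operator of the game is $V=(\nabla_1f_1,\dots,\nabla_Nf_N)$, and $G=\max_{\mathcal X}\|V\|$.

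**Definition 1 (Monotonicity).** For $\mu\ge0$, the game is $\mu$-monotone if $\langle V(x)-V(z),x-z\rangle\ge\mu\|x-z\|^2$ on $\mathcal X$. It is monotone if this holds with $\mu=0$.

**Definition 2 (Smoothness).** For $\alpha\in(0,1]$, the game is $(L,\alpha)$-smooth if $\|V(x)-V(z)\|\le L\|x-z\|^\alpha$ on $\mathcal X$. It is $L$-smooth if this holds with $\alpha=1$.

A monotone game has a Nash equilibrium $x^*$, characterized by $\langle V(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. We measure error by the standard gap function
$$\mathrm{err}(x)=\max_{z\in\mathcal X}\langle V(z),x-z\rangle .$$
It is nonnegative, $G$-Lipschitz, and zero exactly at the equilibria. With one player, $\mathrm{err}(x)\le f_1(x)-\min f_1$.

In round $t$ the players choose $a_t\in\mathcal X$. A vector $Y_t\in[-B,B]^N$ is then drawn from a law that depends only on $a_t$ and has mean $(f_i(a_t))_i$. Player $i$ observes $Y_t^i$.

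An algorithm is *uncoupled* if each player uses only its own action set, actions and observations, together with the round number and the scalar problem parameters. A *centralized* algorithm may choose $a_t$ and its output in $\mathcal X$ using all past observations and arbitrary randomness.

Each $\mathcal X_i$ has a $d_i$-self-concordant barrier $\phi_i$ (Lee and Yue, 2021). We denote its minimizer by $o_i$ and normalize $\phi_i(o_i)=0$. The local norm is $\|v\|_x=(v^\top\nabla^2\phi_i(x)v)^{1/2}$, with dual norm $\|\cdot\|_x^*$. The upper bounds contain the remainder
$$\Gamma_n=\frac{2GD}{n}+\frac{C_0Bd^3\log^3(2dn)}{\sqrt n},$$
where $C_0$ is a universal constant.

## 4 Optimal Rates for Monotone Games

Section 4.1 gives the algorithm and its guarantee, and Section 4.2 gives the matching lower bound. Section 4.3 treats strongly monotone games.

### 4.1 Faster Rates by Gaussian Exploration

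Algorithm 1 is a follow-the-regularized-leader method. For a run of length $n\ge2$ it uses the constants
$$\rho^2=6d+4\log n,\qquad \Lambda=9d^2n,\qquad \kappa=12B\rho^2\sqrt{n\log(n\Lambda)} .$$

> **Algorithm 1** (for player $i$, with the player index suppressed on vectors and on $\phi$)
>
> **Input:** center $c\in\mathcal X_i$, length $n$, step size $\eta$, radius $\delta$.
>
> Set $\lambda=4\kappa\sqrt{d_i}$ and $\mathcal X_i'=(1-\frac1n)\mathcal X_i+\frac1n o$. Define the quadratic form $P_0(v,\tau)=\tau^2+\|v-\tau o\|_o^2$ on $\mathbb R^{d_i+1}$.
>
> **For** $t=1,\dots,n$:
> 1. Let $x_t$ minimize $\langle\sum_{s<t}\hat g_s,x\rangle+\frac1{2\eta}\|x-c\|^2+\lambda\phi(x)$ over $\mathcal X_i'$.
> 2. Set $A_t=\frac d{\delta^2}I+\rho^2\nabla^2\phi(x_t)$. Independently draw $u_t\sim\mathcal N(0,I)$ conditioned on $\|u_t\|\le\rho$, and set $e_t=A_t^{-1/2}u_t$.
> 3. Play $a_t=x_t+e_t$, observe $Y_t$, and set $g_t=Y_tA_te_t$.
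> 4. Let $Q_t(v,\tau)=\|v-\tau x_t\|_{x_t}^2$. Set $\chi_t=0$ if $Q_t\preceq P_{t-1}$, and $\chi_t=1$ otherwise.
> 5. Set $P_t=P_{t-1}+\chi_tQ_t$ and $\hat g_t=g_t+\kappa\chi_t\nabla\phi(x_t)$.

The design serves to preserve the quadratic cost of exploration. The drift identity requires all players to average $V$ over the *same* distribution. Gaussian sampling ensures this up to a negligible truncation error, whereas independent sampling on spheres does not. The barrier keeps actions feasible without shrinking the domain by $\delta$, which would cost $O(\delta)$. Steps 4 and 5 offset the large variance of the estimates near the boundary.

The following guarantee is proved in Appendix A.

**Theorem 1.** *Suppose the game is monotone and $(L,\alpha)$-smooth, and let $T\ge2$. Set*
$$\delta_T=\Big(\frac{BdD}{L\sqrt T}\Big)^{\frac1{2+\alpha}} .$$
*Let every player run Algorithm 1 with any center, $n=T$, $\delta=\delta_T$ and $\eta=D\delta_T/(Bd\sqrt T)$. Then all actions are feasible, and $\bar x=\frac1T\sum_tx_t$ satisfies*
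$$\mathbb E\,\mathrm{err}(\bar x)\le5L\delta_T^{1+\alpha}+\Gamma_T .$$

For smooth games the leading term is $5(LB^2D^2d^2/T)^{1/3}$. For every $\alpha$, the remainder $\Gamma_T$ is of lower order as $T\to\infty$.

### 4.2 A Matching Lower Bound

The next theorem is proved in Appendix B.

**Theorem 2.** *Let $d$ be even, and let $T$ be large enough that $\delta_T\le D/2$ and $LD\delta_T^\alpha\le B$. Consider two players whose action sets are balls of radius $D/(2\sqrt2)$ in $\mathbb R^{d/2}$. For every centralized algorithm, there is a monotone, $(L,\alpha)$-smooth game on which the output $\hat z$ after $T$ rounds satisfies*
$$\mathbb E\,\mathrm{err}(\hat z)\ge L\delta_T^{1+\alpha}/640 .$$

The hard game is built from pairs of scalar actions $(x,y)$, one for each player. With $\tau=(x-y)/h$ and a hidden sign $\theta$, the losses of a pair are
$$\begin{aligned}F_1^\theta(x,y)&=\mu x^2+8\mu r^2\log\cosh\tau-2\theta\mu rh\tanh\tau,\\F_2^\theta(x,y)&=\mu y^2+8\mu r^2\log\cosh\tau+2\theta\mu rh\tanh\tau.\end{aligned}\tag{1}$$
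The shared term creates a valley along the diagonal, and its curvature keeps the game monotone. The zero-sum term pushes both players along the valley and puts the equilibrium at $(\theta r,\theta r)$.

In a convex minimization problem, a push of size $\mu r$ over a distance $r$ would change the objective by about $\mu r^2$. Here the losses change by only $O(\mu rh)$, and $h$ can be much smaller than $r$.

**Remark 1 (A bounded Hessian does not improve the exponent).** Let $\alpha=1$ and $LD^2\le B$, and replace $\log\cosh\tau$ by $\tau^2/2$. The Jacobian bounds in Appendix B still hold, and the new term contributes at most $LD^2/20$ to each loss. Theorem 2 therefore still holds. The second derivatives of $V$ are now $O(\mu r/h^2)=O(L\sqrt d/D)$, uniformly in $T$.

### 4.3 Optimal Rates for Strongly Monotone Games

For $\mu>0$, define
$$\bar\delta_n=\Big(\frac{B^2d^2}{L\mu n}\Big)^{\frac1{3+\alpha}} .$$
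The players run Algorithm 1 in epochs $k=1,2,\dots$, with $n=2^k$, $\eta=2/(\mu n)$ and $\delta=\bar\delta_n$. The first center is arbitrary. Each later center is the average of the points $x_t$ of the previous epoch. Appendix C proves the following result.

**Theorem 3.** *(a) In every $\mu$-monotone, $(L,\alpha)$-smooth game, the action played in each round $t$ satisfies*
$$\mathbb E\|a_t-x^*\|^2=O\Big(\frac{L\bar\delta_t^{1+\alpha}+\Gamma_t}{\mu}\Big).$$
*(b) Suppose $40\mu D^{1-\alpha}\le L$ and $\mu D^2\le B$, and take the action sets of Theorem 2. For all sufficiently large $T$ and every centralized algorithm, some such game has*
$$\mathbb E\|\hat z-x^*\|^2\ge\frac{L\bar\delta_T^{1+\alpha}}{640\mu}.$$

For $\alpha<1$ the bounds match as $T\to\infty$. The exponent $\frac{1+\alpha}{3+\alpha}$ is then strictly below the one-player exponent $1/2$.

For $\alpha=1$ the lower bound has order $\sqrt{L/\mu}\cdot Bd/(\mu\sqrt T)$. The upper bound matches it for large $T$ when $L/\mu\ge d^4\log^6(2dT)$. For well-conditioned games, the bound of Ba et al. (2021) has a better dependence on $d$ than our remainder term.

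## 5 Optimal Rates for the Actions Played

Theorem 1 controls an average, and the individual actions may circle the equilibrium at a constant distance. We now charge every action. To damp the rotation, we restart Algorithm 1 and move its center only halfway, as in the Krasnosel'skiĭ–Mann iteration and the Lookahead method for games (Chavdarova et al., 2021).

> **Algorithm 2** (horizon $T$)
>
> Set $n=\lceil T^{4/7}\rceil$, $K=\lceil\sqrt n\rceil$, $\eta=1/(Ln)$ and $\delta=(Bd/L)^{1/2}n^{-1/4}$. Choose any $c_1\in\mathcal X$.
> 1. For $k=1,\dots,K$, run Algorithm 1 with center $c_k$, producing $x_{k,1},\dots,x_{k,n}$. Set
> $$c_{k+1}=\frac{c_k}2+\frac1{2n}\sum_{s=1}^nx_{k,s},\qquad y_k=\frac2{n(n-1)}\sum_{s=1}^n(n-s)x_{k,s}.$$
> 2. Play $\bar y=\frac1K\sum_ky_k$ in all remaining rounds.

Each player carries out these steps on its own coordinates, so the algorithm is uncoupled. In this section, $\widetilde O$ hides powers of $\log T$ and constants depending on $d,L,D,G,B$. The next two theorems are proved in Appendices D and E.

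**Theorem 4.** *In every monotone, $L$-smooth game, Algorithm 2 satisfies*
$$\sum_{t=1}^T\mathbb E\,\mathrm{err}(a_t)=\widetilde O(T^{5/7}).$$
*If the players share a random seed, a variant that needs no horizon satisfies $\mathbb E\,\mathrm{err}(a_t)=\widetilde O(t^{-2/7})$ for every $t$.*

**Theorem 5.** *Let $T\ge128$ and $B=1$. For every centralized algorithm, there is a monotone, $1$-smooth, three-player game on $[-1,1]^3$ with $G\le2\sqrt3$ such that*
$$\sum_{t=1}^T\mathbb E\,\mathrm{err}(a_t)\ge T^{5/7}/320 .$$
*Consequently, no algorithm achieves $\mathbb E\,\mathrm{err}(a_t)=O(t^{-\beta})$ uniformly over these games for any $\beta>2/7$.*

The exponent has a simple explanation. Reaching gap $\varepsilon$ takes $\varepsilon^{-3}$ exploratory rounds, and each has gap about $\sqrt\varepsilon$. The total is $\varepsilon^{-5/2}+T\varepsilon$, which is minimized at $\varepsilon\approx T^{-2/7}$.

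## 6 Conclusion

Under noisy bandit feedback, smooth monotone games have minimax gap $\Theta((d^2/T)^{1/3})$ for the output and $\widetilde\Theta(T^{5/7})$ in total for the actions played. Both are polynomially worse than the one-player rates. The squared drift identity gives the correct price of exploration.

The results have three limitations. The match in $d$ requires $T$ to be polynomially large in $d$, because of the remainder $\Gamma_T$. The anytime guarantee of Theorem 4 holds in expectation and uses a common seed, and we do not claim that Algorithm 2 has low regret against arbitrary opponents. Finally, the lower bounds concern the gap function and the distance to equilibrium. They do not apply to the gain from a unilateral deviation, which can be much smaller.

## Appendix A. Proof of Theorem 1

Write $\sigma=Bd/\delta$, and let $\mathbb E_t$ denote expectation given the history before round $t$. The point $x_{n+1}$ is defined by Step 1 of Algorithm 1 but is not played. All our upper bounds follow from one inequality, proved in Appendix A.1.

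**Proposition 6.** *Suppose all players run Algorithm 1 with the same $n,\eta,\delta$ in a $\mu$-monotone, $(L,\alpha)$-smooth game. Then $a_t\in\mathcal X$, $\mathbb E_ta_t=x_t$ and $\mathbb E_t\|a_t-x_t\|^2\le\delta^2$.*

*Moreover, there are martingale differences $\xi_s$ with $\mathbb E_s\|\xi_s\|^2\le\sigma^2$, and a random variable $\mathcal E\ge0$, such that simultaneously for all $z\in\mathcal X$ and $t\le n+1$,*
$$\sum_{s<t}\Big[\langle V(z)+\xi_s,x_s-z\rangle+\mu\|x_s-z\|^2\Big]\le\frac{\|c-z\|^2-\|x_t-z\|^2}{2\eta}+\mathcal E.\tag{2}$$
*Here $\mathbb E\,\mathcal E\le n\Delta$, where*
$$\Delta=L\delta^{1+\alpha}+\eta\sigma^2+\frac{2D^2}{\eta n^2}+\Gamma_n .$$

We first bound the noise in (2). Take $m$ rounds with deterministic weights $w_s\in[0,1]$, and fix $z_0\in\mathcal X$. The terms $\langle\xi_s,z_0-x_s\rangle$ have mean zero, so
$$\mathbb E\max_{z\in\mathcal X}\sum_sw_s\langle\xi_s,z-x_s\rangle\le D\,\mathbb E\Big\|\sum_sw_s\xi_s\Big\|\le D\sigma\sqrt m.\tag{3}$$

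Now apply (2) with $\mu=0$ and $t=T+1$. Divide by $T$, maximize over $z$, and use (3):
$$\mathbb E\,\mathrm{err}(\bar x)\le\frac{D^2}{2\eta T}+\frac{D\sigma}{\sqrt T}+\eta\sigma^2+\frac{2D^2}{\eta T^2}+L\delta^{1+\alpha}+\Gamma_T .$$
Since $\eta=D/(\sigma\sqrt T)$ and $T\ge2$, the first four terms sum to at most $\frac72D\sigma/\sqrt T$. The choice $\delta=\delta_T$ gives $D\sigma/\sqrt T=L\delta^{1+\alpha}$, which proves the theorem. ∎

### A.1 Proof of Proposition 6

We use four standard facts about a $\nu$-self-concordant barrier $\phi$ on $\mathcal X_i$ (Nesterov and Nemirovskii, 1994, Chapter 2; Nesterov, 2018, Chapter 5). Let $x,y$ be interior points, let $z\in\mathcal X_i$, and put $r=\|y-x\|_x$.

- **(S1)** If $\|v\|_x\le1$, then $x+v\in\mathcal X_i$.
- **(S2)** $\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\ge r-\log(1+r)$, and $\langle\nabla\phi(y)-\nabla\phi(x),y-x\rangle\ge r^2/(1+r)$.
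- **(S3)** $\|\nabla\phi(x)\|_x^*\le\sqrt\nu$, and $\langle\nabla\phi(x),z-x\rangle\le\nu$.
- **(S4)** With our normalization, $0\le\phi\le\nu\log n$ on $\mathcal X_i'$.

The definition of $A_t$ gives $\|e_t^i\|_{x_t^i}\le\|u_t^i\|/\rho\le1$, so actions are feasible by (S1). It also gives $\mathbb E_t\|e_t^i\|^2\le\delta^2d_i/d$, and symmetry gives $\mathbb E_te_t^i=0$. This proves the first claims.

Split each player's estimate as $g_t=g_t'+g_t''$, where
$$g_t'=\frac d{\delta^2}Y_te_t,\qquad g_t''=\rho^2Y_t\nabla^2\phi(x_t)e_t .$$
For player $i$ these parts satisfy
$$\mathbb E_t\|g_t'\|^2\le\sigma^2d_i/d,\qquad\|g_t''\|_{x_t}^*\le B\rho^2.\tag{4}$$
Set $\xi_t=g_t'-\mathbb E_tg_t'$. After stacking over players, $\mathbb E_t\|\xi_t\|^2\le\sigma^2$.

We need three lemmas. The first is the drift argument of Wang and Kale (2026), with an expectation in place of the average over clients.

**Lemma 7 (Squared drift).** *If $a\in\mathcal X$ is random with mean $x$ and $\mathbb E\|a-x\|^2\le\delta^2$, then for all $z\in\mathcal X$,*
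$$\langle V(z),x-z\rangle+\mu\|x-z\|^2\le\langle\mathbb EV(a),x-z\rangle+L\delta^{1+\alpha}.$$

*Proof.* Since $\mathbb E\langle V(x),a-x\rangle=0$,
$$\langle\mathbb EV(a),x-z\rangle=\mathbb E\langle V(a),a-z\rangle-\mathbb E\langle V(a)-V(x),a-x\rangle .$$
By monotonicity and Jensen's inequality, the first expectation on the right is at least $\langle V(z),x-z\rangle+\mu\|x-z\|^2$. The second is at most $L\,\mathbb E\|a-x\|^{1+\alpha}\le L\delta^{1+\alpha}$. ∎

The other two lemmas are proved in Appendices A.2 and A.3.

**Lemma 8 (Common smoothing).** *The stacked estimates satisfy $\|\mathbb E_tg_t-\mathbb E_tV(a_t)\|\le G/n$.*

**Lemma 9 (One player).** *For each player $i$ there is a random variable $\mathcal E_i\ge0$ such that, in that player's coordinates, for all $z\in\mathcal X_i'$ and $t\le n+1$,*
$$\sum_{s<t}\langle\mathbb E_sg_s+\xi_s,x_s-z\rangle\le\frac{\|c-z\|^2-\|x_t-z\|^2}{2\eta}+\mathcal E_i .$$
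*Furthermore, $\mathbb E\,\mathcal E_i\le n\eta\sigma^2d_i/(2d)+O(\kappa d_i^2\log(2dn))$.*

Given $z\in\mathcal X$, let $z'=(1-\frac1n)z+\frac1no$, so that $\|z-z'\|\le D/n$. By Lemma 8,
$$\langle\mathbb E_sV(a_s)+\xi_s,x_s-z\rangle\le\langle\mathbb E_sg_s+\xi_s,x_s-z'\rangle+\frac{(2G+\|\xi_s\|)D}n .$$
Sum Lemma 9 over the players at the point $z'$. Replacing $z'$ by $z$ in its right-hand side costs $\langle x_t-c,z'-z\rangle/\eta\le D^2/(\eta n)$. Lemma 7, applied conditionally in each round, then gives (2) with
$$\mathcal E=\sum_i\mathcal E_i+nL\delta^{1+\alpha}+2GD+\frac{D^2}{\eta n}+\frac Dn\sum_{s\le n}\|\xi_s\| .$$
The last term has mean at most $D\sigma\le\frac{n\eta\sigma^2}2+\frac{D^2}{2\eta n}$. Also, $\kappa d^2\log(2dn)=O(Bd^3\sqrt n\log^3(2dn))$. Hence $\mathbb E\,\mathcal E\le n\Delta$ for a suitable $C_0$. ∎

### A.2 Proof of Lemma 8

Fix a player $i$, the history, and the other players' current actions. The density of $u=u_t^i$ on the ball of radius $\rho$ is $p(u)=Z^{-1}e^{-\|u\|^2/2}$. The function $q(u)=p(u)-Z^{-1}e^{-\rho^2/2}$ vanishes on the boundary of this ball and satisfies $\nabla q=-up$. Integration by parts gives
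$$A_t^{1/2}\int f_i(a_t)\,u\,p(u)\,du=\int V_i(a_t)\,q(u)\,du .$$
Averaging over the other players' independent perturbations,
$$\mathbb E_tg_t^i=\mathbb E_t\Big[V_i(a_t)\big(1-e^{(\|u\|^2-\rho^2)/2}\big)\Big].$$
Conditioning on the ball can only decrease the mean of an increasing function of $\|u\|$. Since $\|u\|\le\rho$, it follows that
$$\mathbb Ee^{(\|u\|^2-\rho^2)/2}\le\mathbb Ee^{(\|u\|^2-\rho^2)/4}\le2^{d_i/2}e^{-\rho^2/4}\le e^{-d}/n .$$
Summing the errors of the $N\le d$ players proves the lemma. ∎

### A.3 Proof of Lemma 9

Let $\nu=d_i$. We identify quadratic forms with their matrices.

**Step 1: geometry.** For every interior point $x$ and every $z\in\mathcal X_i$,
$$\|z-x\|_x\le\langle\nabla\phi(x),x-z\rangle+4\nu.\tag{5}$$
To see this, take $y=(x+z)/2$. By (S2),
$$\langle\nabla\phi(y)-\nabla\phi(x),y-x\rangle\ge\tfrac12\|z-x\|_x-1 .$$
By (S3), $\langle\nabla\phi(y),y-x\rangle=\langle\nabla\phi(y),z-y\rangle\le\nu$. Together these give (5), since $2\nu+2\le4\nu$.

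Taking $x=o$ in (5) gives $\|z-o\|_o\le4\nu$. Hence $\sqrt{P_0(z,1)}\le5\nu$. By (S1), the point $z^-=o-(z-o)/(4\nu)$ lies in $\mathcal X_i$.

Since $o=(z+4\nu z^-)/(1+4\nu)$, every $x\in\mathcal X_i'$ can be written as $\beta z+(1-\beta)y'$, with $y'\in\mathcal X_i$ and $\beta=1/(n(1+4\nu))$. Then $x-z=\frac{1-\beta}\beta(y'-x)$. So (S3) and (5) yield
$$\|z-x\|_x\le\nu/\beta+4\nu\le\Lambda\qquad(x\in\mathcal X_i',\ z\in\mathcal X_i).\tag{6}$$

**Step 2: the number of corrections.** Let $J=\sum_{t\le n}\chi_t$. If $\|v\|_o\le1$, then $o\pm v\in\mathcal X_i$, and (6) gives $\|v\|_{x_t}\le\Lambda$. It follows that
$$\|v-\tau x_t\|_{x_t}\le\Lambda\|v-\tau o\|_o+\Lambda|\tau|$$
for all $(v,\tau)$, so $Q_t\preceq2\Lambda^2P_0$.

When $\chi_t=1$, the matrix $P_{t-1}^{-1/2}Q_tP_{t-1}^{-1/2}$ has an eigenvalue above $1$. Thus $\det P_t\ge2\det P_{t-1}$, and
$$J\le(\nu+1)\log_2(1+2n\Lambda^2)=O(\nu\log(2dn)).$$

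**Step 3: the regret inequality.** Let $\Psi(x)=\frac1{2\eta}\|x-c\|^2+\lambda\phi(x)$, with Bregman divergence $D_\Psi$. Let $\Phi_t$ be the objective minimized by $x_t$. First-order optimality gives $\Phi_t(z)\ge\Phi_t(x_t)+D_\Psi(z,x_t)$ on $\mathcal X_i'$. In particular,
$$\Phi_{s+1}(x_{s+1})\ge\Phi_s(x_s)+\langle\hat g_s,x_s\rangle-S_s,\qquad S_s=\langle\hat g_s,x_s-x_{s+1}\rangle-D_\Psi(x_{s+1},x_s).$$
Telescoping, and using $\Psi\ge0$ and (S4), we obtain
$$\sum_{s<t}\langle\hat g_s,x_s-z\rangle\le\frac{\|c-z\|^2-\|x_t-z\|^2}{2\eta}+\lambda\nu\log n+\sum_{s<t}S_s.\tag{7}$$

By (4) and (S3), $\|\hat g_s-g_s'\|_{x_s}^*\le\gamma_s$, where $\gamma_s=B\rho^2+\kappa\chi_s\sqrt\nu\le\lambda/2$. Pair $g_s'$ with the Euclidean part of $D_\Psi$, and the rest of $\hat g_s$ with the barrier part. Then (S2) gives
$$S_s\le\frac\eta2\|g_s'\|^2+\sup_{r\ge0}\big\{\gamma_sr-\lambda(r-\log(1+r))\big\}\le\frac\eta2\|g_s'\|^2+\frac{\gamma_s^2}\lambda .$$
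The last step uses $-v-\log(1-v)\le v^2$ on $[0,\frac12]$. The definitions of $\kappa$ and $\lambda$ give $\sum_{s\le n}\gamma_s^2/\lambda\le\kappa+\kappa\nu J$.

**Step 4: the gain from corrections.** By (5) and subadditivity of the square root,
$$\kappa\sum_{s<t}\chi_s\langle\nabla\phi(x_s),x_s-z\rangle\ge\kappa\sqrt{P_{t-1}(z,1)}-5\kappa\nu-4\kappa\nu J.\tag{8}$$

**Step 5: the boundary noise.** Define
$$\zeta_s=g_s''-\mathbb E_sg_s'',\qquad\tilde\zeta_s=(\zeta_s,-\langle\zeta_s,x_s\rangle),\qquad M_t=\sum_{s\le t}\tilde\zeta_s,$$
and let $b=2B\rho^2$. The matrix $P_s$ is determined before round $s$, and $Q_s\preceq P_s$. By (4), $|\langle\tilde\zeta_s,(v,\tau)\rangle|\le b\sqrt{Q_s(v,\tau)}$. Hence $\|\tilde\zeta_s\|_{P_s^{-1}}\le b$.

Put $\omega_t=M_t^\top P_t^{-1}M_t$. Since $P_t\succeq P_{t-1}$,
$$\omega_t\le\omega_{t-1}+2M_{t-1}^\top P_t^{-1}\tilde\zeta_t+b^2 .$$
The variables $2M_{t-1}^\top P_t^{-1}\tilde\zeta_t\,\mathbf 1\{\omega_{t-1}\le\kappa^2\}$ are martingale differences bounded by $2\kappa b$.

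Let $\mathcal B$ be the event that $\omega_t>\kappa^2$ for some $t\le n$. At the first such time, these differences sum to more than $\kappa^2-nb^2\ge\kappa^2/2$. The maximal Azuma–Hoeffding inequality gives
$$\mathbb P(\mathcal B)\le\exp\Big(-\frac{\kappa^2}{32nb^2}\Big)\le\frac1{n\Lambda}.$$
We use Cauchy–Schwarz outside $\mathcal B$ and (6) on $\mathcal B$. For all $z$ and $t$, this gives
$$\sum_{s<t}\langle\zeta_s,z-x_s\rangle=\langle M_{t-1},(z,1)\rangle\le\kappa\sqrt{P_{t-1}(z,1)}+nb\Lambda\mathbf 1_{\mathcal B}.\tag{9}$$

**Step 6: combining the bounds.** We have $\hat g_s=\mathbb E_sg_s+\xi_s+\zeta_s+\kappa\chi_s\nabla\phi(x_s)$. Substitute (8) and (9) into (7). The square roots cancel, and the claimed inequality holds with
$$\mathcal E_i=\frac\eta2\sum_{s\le n}\|g_s'\|^2+\lambda\nu\log n+\kappa+5\kappa\nu(J+1)+nb\Lambda\mathbf 1_{\mathcal B}.$$
The bound on $\mathbb E\,\mathcal E_i$ follows from (4), Step 2 and $nb\Lambda\,\mathbb P(\mathcal B)\le b\le\kappa$. ∎

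## Appendix B. Proof of Theorem 2

We use the following lemma, proved in Appendix B.1.

**Lemma 10.** *Take the action sets of Theorem 2. Suppose $\mu,R,\delta>0$ satisfy*
$$\delta\le R\le\frac D2,\qquad\mu R^2=\frac{L\delta^{1+\alpha}}{40},\qquad\mu D^{1-\alpha}\le\frac L4,$$
$$\max\{\mu D^2,LD\delta^\alpha\}\le B,\qquad\mu R\delta\le\frac{Bd}{10\sqrt T}.$$
*Then for every centralized algorithm there is a $\mu$-monotone, $(L,\alpha)$-smooth game with*
$$\mathbb E\|\hat z-x^*\|^2\ge R^2/4\qquad\text{and}\qquad\mathbb E\,\mathrm{err}(\hat z)\ge\mu R^2/16 .$$

Choose $\delta=\delta_T$, $R=D/2$ and $\mu=L\delta^{1+\alpha}/(10D^2)$. Then $\mu D^{1-\alpha}\le L/10$ and $\mu D^2\le LD\delta^\alpha\le B$. Also,
$$\mu R\delta=\frac{L\delta^{2+\alpha}}{20D}=\frac{Bd}{20\sqrt T}.$$
The lemma applies and gives the lower bound $\mu R^2/16=L\delta_T^{1+\alpha}/640$. ∎

### B.1 Proof of Lemma 10

Center the two balls at the origin. Set $r=R/\sqrt d$ and $h=\delta/\sqrt d$, so that $h\le r$. For $\theta\in\{\pm1\}^{d/2}$, define the losses from (1) by
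$$f_i^\theta(x,y)=\sum_{j=1}^{d/2}F_i^{\theta_j}(x_j,y_j),\qquad i=1,2 .$$
The operator is $V(z)=2\mu z+U(z)$. With $\tau=(x_j-y_j)/h$, the $j$th pair of coordinates of $U$ is
$$U_j=\frac{8\mu r^2}h\tanh\tau\,(1,-1)-2\theta_j\mu r\operatorname{sech}^2\tau\,(1,1).$$
Thus $V$ vanishes at $x^*=(r\theta,r\theta)$. This point is feasible because $R\le D/2$.

**Monotonicity.** The Jacobian of $U_j$ acts on $v\in\mathbb R^2$ by
$$U_j'v=\frac{v_1-v_2}h\operatorname{sech}^2\tau\Big[\frac{8\mu r^2}h(1,-1)+4\theta_j\mu r\tanh\tau\,(1,1)\Big].\tag{10}$$
Put $p=r(v_1-v_2)/h$ and $s=v_1+v_2$. Then
$$v^\top U_j'v=\mu\operatorname{sech}^2\tau\,(8p^2+4\theta_jps\tanh\tau)\ge-\mu s^2/2\ge-\mu\|v\|^2 .$$
Hence the game is $\mu$-monotone.

**Smoothness.** The two vectors in the bracket in (10) are orthogonal. Since $h\le r$, we get $\|U'\|\le2\sqrt{80}\,\mu r^2/h^2\le20\mu R^2/\delta^2$. Each coordinate of $U$ is at most $10\mu r^2/h$ in absolute value, so $\|U\|\le10\mu R^2/\delta$. Therefore
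$$\|U(z)-U(z')\|\le\frac{20\mu R^2}{\delta^2}\min\{\|z-z'\|,\delta\}\le\frac L2\|z-z'\|^\alpha .$$
The linear part of $V$ has Hölder constant $2\mu D^{1-\alpha}\le L/2$, so the game is $(L,\alpha)$-smooth.

**Observations.** Using $\log\cosh\tau\le|\tau|$ and $\|x-y\|_1\le\sqrt dD/2$,
$$|f_i^\theta|\le\frac{\mu D^2}8+\frac{4\mu R^2D}\delta+\mu R\delta\le\frac38\mu D^2+\frac{LD\delta^\alpha}{10}\le\frac B2 .$$
Let the observations be conditionally independent, with values $\pm B$ and the required means. For two such laws with means $f,f'\in[-B/2,B/2]$, bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}\le\frac{(f-f')^2}{B^2-f'^2}\le\frac{4(f-f')^2}{3B^2}.\tag{11}$$

**Testing.** Flipping one sign $\theta_j$ changes each loss by at most $4\mu rh=4\mu R\delta/d$ at every action. By the chain rule, the two laws of the full transcript have divergence at most
$$T\cdot\frac{128}3\Big(\frac{\mu R\delta}{Bd}\Big)^2\le\frac12 .$$
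By Pinsker's inequality, their total variation distance is at most $1/2$.

We conclude by Assouad's argument. Draw $\theta$ uniformly and write $\hat z=(\hat x,\hat y)$. For each $j$, the event $\theta_j(\hat x_j+\hat y_j)\le0$ has probability at least $1/4$. On this event, the $j$th pair contributes at least $2r^2$ to $\|\hat z-x^*\|^2$. Summing over $j$ gives $\mathbb E\|\hat z-x^*\|^2\ge R^2/4$ on average over $\theta$, and hence for some $\theta$.

Finally, testing the gap at $z=(\hat z+x^*)/2$ gives
$$\mathrm{err}(\hat z)\ge\langle V(z)-V(x^*),z-x^*\rangle\ge\frac\mu4\|\hat z-x^*\|^2.\tag{12}$$
This proves the second claim. ∎

## Appendix C. Proof of Theorem 3

**(a)** Applying the assumptions to two points at distance $D$ gives $\mu D^{1-\alpha}\le L$ and $\mu D\le2G$. In an epoch of length $n$, the quantity $\Delta$ of Proposition 6 equals
$$\Delta(n)=3L\bar\delta_n^{1+\alpha}+\mu D^2/n+\Gamma_n .$$
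It satisfies $\Delta(n)\le2\Delta(m)$ whenever $n\le m\le2n$.

Let $c_k$ be the center of epoch $k$. Write $b_k=\mu\,\mathbb E\|c_k-x^*\|^2$ and $\Delta_k=\Delta(2^k)$. Take expectations in (2) with $z=x^*$. The noise terms vanish, and the terms $\langle V(x^*),x_s-x^*\rangle$ are nonnegative.

For $t=n+1$, Jensen's inequality gives $b_{k+1}\le b_k/4+\Delta_k$. We also have $b_1\le\mu D^2\le4\Delta_1$ and $\Delta_k\le2\Delta_{k+1}$. By induction, $b_k\le4\Delta_k$ for all $k$.

For any step $s$ of epoch $k$, the same inequality (2) gives
$$\mathbb E\|x_s-x^*\|^2\le b_k/\mu+2\eta n\Delta_k\le8\Delta_k/\mu .$$
The mean-zero perturbation has norm at most $D$, so it adds
$$\mathbb E\|e_s\|^2\le D^{1-\alpha}\bar\delta_n^{1+\alpha}\le\Delta_k/\mu .$$
A round $t$ in epoch $k$ satisfies $2^k\le t+1<2^{k+1}$. Hence $\mathbb E\|a_t-x^*\|^2\le18\Delta(t+1)/\mu$. The claim follows from $\mu D^2/n\le\Gamma_n$ and $\Gamma_{t+1}\le8\Gamma_t$.

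**(b)** Apply Lemma 10 with $\delta=\bar\delta_T/2$ and $R^2=L\delta^{1+\alpha}/(40\mu)$. For large $T$ we have $\delta\le D$, $R\le D/2$ and $LD\delta^\alpha\le B$. The assumption on $\mu$ then gives $R^2\ge D^{1-\alpha}\delta^{1+\alpha}\ge\delta^2$. Finally,
$$(\mu R\delta)^2=\frac{\mu L\delta^{3+\alpha}}{40}\le\frac{B^2d^2}{320T}.$$
All conditions of the lemma hold, and $R^2/4\ge L\bar\delta_T^{1+\alpha}/(640\mu)$. ∎

## Appendix D. Proof of Theorem 4

Since $\mathrm{err}\le GD$, we may assume $T$ is large enough that $n\ge2$ and $nK\le T/2$. The parameters of Algorithm 2 give
$$\delta=O(n^{-1/4}),\qquad\sigma=O(n^{1/4}),\qquad\Delta=2L\delta^2+2LD^2/n+\Gamma_n=\widetilde O(n^{-1/2}).$$

**One epoch.** Let $m_k=\frac1n\sum_s\|x_{k,s}-c_k\|^2$. Put $w_s=(n-s)/n$ and $W=\sum_sw_s=(n-1)/2\ge n/4$. Jensen's inequality and the parallelogram law give
$$\|c_{k+1}-z\|^2\le\frac12\|c_k-z\|^2+\frac1{2n}\sum_s\|x_{k,s}-z\|^2-\frac{m_k}4 .$$
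Average (2) over $t=1,\dots,n$ and substitute this bound. For all $z\in\mathcal X$,
$$W\langle V(z),y_k-z\rangle\le Ln\Big(\|c_k-z\|^2-\|c_{k+1}-z\|^2-\frac{m_k}4\Big)+\sum_sw_s\langle\xi_{k,s},z-x_{k,s}\rangle+\mathcal E^{(k)},\tag{13}$$
where $\mathbb E\,\mathcal E^{(k)}\le n\Delta$.

**The output.** Sum (13) over $k$, maximize over $z$, and use (3):
$$\mathbb E\,\mathrm{err}(\bar y)\le4\Big(\frac{LD^2}K+\frac{D\sigma}{\sqrt{nK}}+\Delta\Big)=\widetilde O(n^{-1/2}).\tag{14}$$

**The exploratory rounds.** At $z=x^*$ the left side of (13) is nonnegative. Summing over $k$ and taking expectations gives
$$\frac1K\sum_k\mathbb Em_k\le4\Big(\frac{D^2}K+\frac\Delta L\Big)=\widetilde O(n^{-1/2}).\tag{15}$$
Next, $\|c_k-z\|^2-\|c_{k+1}-z\|^2\le2D\|c_k-c_{k+1}\|\le D\sqrt{m_k}$. So (13) and (3), applied to a single epoch, give
$$\mathbb E\,\mathrm{err}(y_k)\le4\big(LD\,\mathbb E\sqrt{m_k}+D\sigma/\sqrt n+\Delta\big).$$
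The gap is $G$-Lipschitz and $\|y_k-c_k\|\le4\sqrt{m_k}$. Hence
$$\frac1n\sum_s\mathbb E\,\mathrm{err}(a_{k,s})\le\mathbb E\,\mathrm{err}(y_k)+5G\,\mathbb E\sqrt{m_k}+G\delta .$$
By (15) and Jensen's inequality, the average of this expression over $k$ is $\widetilde O(n^{-1/4})$. The $nK$ exploratory rounds therefore have total expected gap $\widetilde O(n^{5/4})$. By (14), the remaining rounds contribute $\widetilde O(Tn^{-1/2})$. Both terms are $\widetilde O(T^{5/7})$.

**The anytime variant.** Divide time into phases of length $T_j=2^j$. In phase $j$, use the common seed to choose a starting round uniformly from the first half of the phase. From that round, execute Step 1 of Algorithm 2 with horizon $T_j$ and $c_1=o$. In all other rounds of the phase, play the point $\bar y$ computed in phase $j-1$. In the constantly many initial phases where this is undefined or does not fit, play arbitrarily.

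The law of the exploratory run does not depend on its starting round. A fixed round $t$ of phase $j$ coincides with any given step of the run with probability at most $2/T_j$. Thus
$$\mathbb E\,\mathrm{err}(a_t)\le\frac2{T_j}\widetilde O(T_j^{5/7})+\widetilde O(T_{j-1}^{-2/7})=\widetilde O(t^{-2/7}).\qquad∎$$

## Appendix E. Proof of Theorem 5

We add to (1) a third player, whose presence makes every informative action costly. Set $r=1$, $h=T^{-1/7}\le1/2$ and $\mu=h^2/40$. For $\theta\in\{\pm1\}$ and $(x,y,q)\in[-1,1]^3$, let
$$f_1=F_1^\theta(x,y)+\frac{qx}4,\qquad f_2=F_2^\theta(x,y)-\frac{qy}4,\qquad f_3=-\frac{q(x-y)}4 .$$

The new terms add the skew-symmetric map $\frac14(q,-q,y-x)$ to the operator. By the Jacobian bounds in Appendix B.1, the game is monotone, with Lipschitz constant at most $2\mu+20\mu/h^2+\sqrt2/4<1$. The operator vanishes at $(\theta,\theta,0)$, so $G\le2\sqrt3$.

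We have $|f_3|\le\frac12$ and $|f_1|,|f_2|\le\mu+16\mu/h+2\mu h+\frac14<\frac12$. We can therefore use conditionally independent $\pm1$ observations, to which (11) applies.

The gap of an action $a=(x,y,q)$ satisfies two lower bounds. At the test points $(\theta,\theta,\pm1)$ the operator equals $\pm\frac14(1,-1,0)$, so
$$\mathrm{err}_\theta(a)\ge|x-y|/4.\tag{16}$$
The midpoint test of (12), with strong monotonicity in the first two coordinates, gives
$$\mathrm{err}_\theta(a)\ge\frac\mu4\big((x-\theta)^2+(y-\theta)^2\big)\ge\frac\mu2\,\mathbf 1\{\theta(x+y)\le0\}.\tag{17}$$

Let $\mathcal R_\theta=\sum_t\mathbb E_\theta\,\mathrm{err}_\theta(a_t)$. Changing $\theta$ leaves $f_3$ unchanged. It changes each of $f_1,f_2$ by an amount whose square is
$$16\mu^2h^2\tanh^2\tau\le16\mu^2h|x-y| .$$
By (11), (16) and the chain rule, the transcript laws satisfy
$$\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)\le\frac{512}3\mu^2h\,\mathcal R_+\le\frac{h^5}9\mathcal R_+ .$$

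If $\mathcal R_+\ge h^{-5}=T^{5/7}$, the theorem holds. Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$. In every round we then have
$$\mathbb P_+(x_t+y_t\le0)+\mathbb P_-(x_t+y_t\ge0)\ge\frac12 .$$
By (17), $\mathcal R_++\mathcal R_-\ge T\mu/4$. One of the two games therefore has cumulative gap at least $T\mu/8=T^{5/7}/320$.

A uniform bound $\mathbb E\,\mathrm{err}(a_t)=O(t^{-\beta})$ with $\beta>2/7$ would sum to $o(T^{5/7})$, which contradicts this lower bound. ∎
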